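# Monte Carlo and Repeated Cross-Validation at the Cost of One $\mathbf X^{\mathbf T}\mathbf X$: A Tight Time–Space Trade-Off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Engstrøm and Jensen showed that the centered and scaled training products $\mathbf X^{\mathbf T}\mathbf X$ and $\mathbf X^{\mathbf T}\mathbf Y$ for all folds of one partitioning cost asymptotically no more than the products for the whole data set. Every new partitioning incurs that cost again. We ask how many random splits can be had for the price of one. For $N$ samples and room for $s$ stored products, we obtain the exact training products of $B$ splits with $O(N+B\log N+BN/s)$ matrix additions, compared with $\Theta(BN)$ for the baseline at a fixed validation fraction. This covers Monte Carlo and repeated $P$-fold cross-validation. The splits are dependent, but for every data set, model, and loss, the estimate has the same mean as with independent splits and at most $1+\varepsilon$ times the variance. For a fixed validation fraction and $B\le N$, we prove a matching lower bound for all algorithms that combine row contributions linearly with bounded coefficients. Thus, the time of one $\mathbf X^{\mathbf T}\mathbf X$ buys the accuracy of $\Theta(N/\log N)$ independent splits, and no more. With polylogarithmic overhead per resample, the variance guarantee extends to the bootstrap.

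## 1 | Introduction

Let $\mathbf X\in\mathbb R^{N\times K}$ and $\mathbf Y\in\mathbb R^{N\times M}$ hold the features and responses of $N$ samples. Least squares, ridge regression, principal component regression, and partial least squares can all be fitted from $\mathbf X^{\mathbf T}\mathbf X$ and $\mathbf X^{\mathbf T}\mathbf Y$. On tall data sets, forming these products is the main expense. Engstrøm and Jensen [1] obtain them for all $P$ training partitions of a partitioning, each centered and scaled by its own statistics, in $\Theta(NK(K+M))$ time and $\Theta((N+K)(K+M))$ space.

The result of cross-validation depends on the partitioning that happened to be drawn. To reduce this dependence, practitioners average over many draws, as in Monte Carlo cross-validation [2, 3], repeated and repeated double cross-validation [4], and the bootstrap [5]. The saving in [1] requires disjoint validation partitions, so it does not carry over from one draw to the next.

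In this paper, we show that the number of draws can also be removed from the leading term of the running time, and we determine how far this goes. We count *steps*, each of which is a linear combination of two arrays of size $\Theta(K(K+M))$, and *registers*, each of which stores one such array. One pass over the data takes $\Theta(N)$ steps. With $s$ registers, Algorithms 1 and 2 deliver $B$ splits in

$$O\!\left(N+B\log N+\frac{BN}{s}\right)\tag{1}$$

steps, with no bias and an arbitrarily small relative increase in variance (Propositions 2 and 4). No smoothness or stability of the model is assumed. For a fixed validation fraction and $B\le N$, all three terms are necessary, however the splits are chosen (Proposition 7). In particular, the time and space bounds of [1] together accommodate

$$\Theta\!\left(1+\frac{N}{K+\log N}\right)$$

splits, and this order cannot be exceeded in our model (Proposition 8).

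Our algorithms add up the rows in random buckets once and then slide a random pattern across the buckets. All splits are thereby obtained from one convolution. Rows in a bucket stay together, so the main task is to prove that no model can suffer much from this. Lemma 3 reduces that task to the first two moments of the overlap between splits.

Section 2 reviews earlier work, and Section 3 sets up the tools. We treat Monte Carlo cross-validation in Section 4, repeated $P$-fold cross-validation in Section 5, and general resampling in Section 6. Section 7 proves the lower bound, and Section 8 concludes.

## 2 | Related Work

Subtracting validation products from data set products goes back to Lindgren et al. [6]. We take the treatment of centering and scaling from [1]. For independently drawn half-splits, with $B$ polynomially related to $N$, a counting argument shows that sharing additions saves only a logarithmic factor [7]. This motivates dependent splits.

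The closest work is that of Droz [8] on permutation tests. Droz evaluates a correlation at all $N$ cyclic shifts of a random permutation by the fast Fourier transform (FFT) and bounds the covariance between shifts using representation theory. The idea of replacing independent draws by shifts belongs to that work. Transferred to our setting, it gives $N$ splits with $\Theta(N\log N)$ steps and $\Theta(N)$ registers, which exceeds both bounds of [1]. It also does not extend directly to the bootstrap, since all shifts of a resample contain the same number of distinct rows. Our contributions are the constructions and variance bounds that remove these restrictions, and the matching lower bound.

Structured splits have long been used to reduce variance. Examples are balanced half-samples [9], balanced incomplete cross-validation [2], and designs for incomplete U-statistics [10, 11]. The dependence of cross-validation variance on the design is studied in [12, 13]. To our knowledge, the least cost of computing the training products at a given accuracy has not been studied.

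Several other ingredients are classical. The sliding pattern in Section 5 is related to convolution hashing [14], and Section 6 uses tensorization of maximal correlation [15]. Section 7 combines Morgenstern's determinant argument [16] with the segment argument used in time–space trade-offs [17]. These arguments concern a specified linear map. Here the algorithm chooses its map, and we derive the properties we need from statistical accuracy alone.

## 3 | Splits, Summaries, and Overlaps

We work in exact arithmetic. The data are fixed, and probabilities refer to the resampling. The constants in our upper bounds depend only on a fixed $\varepsilon\in(0,1]$.

**Definition 1.** Let $1\le m\le N/2$ and $q=m/N$. A *split* consists of a validation set $V$ of $m$ rows and its complement, the training set $T$. A *score* is any real function $g(V)$. Its mean and variance under a uniformly random split are $\mu$ and $\sigma^2$.

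A score may be a validation error, a difference between two models, or a fitted coefficient. Its average over $B$ independent splits has variance $\sigma^2/B$. The case $m>N/2$ is covered by exchanging $V$ and $T$.

**Definition 2.** With $\circ2$ denoting the entry-wise square, the *summary* of row $n$ is

$$Z_n=\left(1,\ \mathbf X_n,\ \mathbf Y_n,\ \mathbf Y_n^{\circ2},\ \mathbf X_n^{\mathbf T}\mathbf X_n,\ \mathbf X_n^{\mathbf T}\mathbf Y_n\right).$$

For a set or multiset $S$ of rows, $Z_S=\sum_{n\in S}Z_n$.

By [1, Sections 4–6], the products over $S$ under any combination of centering and scaling follow from $Z_S$ in $O(K(K+M))$ operations, provided $|S|\ge2$ when scaling. Since $Z_T=Z_{\{1,\dots,N\}}-Z_V$, it suffices to compute $Z_V$. For a linear predictor, $Z_V$ also determines the validation sum of squared errors.

**Definition 3.** A *program* has $s$ registers, initially zero. A *step* writes $aF+a'F'$ to a register, where $F$ and $F'$ are registers or row summaries, and $a,a'$ are complex numbers of modulus at most 1. The program *delivers* a split if a register at some point holds $Z_V$ or $Z_T$ as a formal combination of the $Z_n$. The program may be drawn at random, independently of the data.

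Each step takes $O(K(K+M))$ arithmetic operations. In these terms, the method of [1] uses $\Theta(N)$ steps, and its space bound leaves room for $\Theta(1+N/K)$ registers.

**Lemma 1.** *Let registers $G_u$ be indexed by a one- or two-dimensional box of $n\ge2$ integer points, and let $H$ be a 0/1 array. The sums $\sum_uH(u+r)G_u$, for all $r$ in the box, can be computed with $O(n\log n)$ steps and $O(n)$ registers.*

*Proof.* Pad each side with zeros to a sufficiently large power of two, giving $n'=O(n)$ points, and apply FFT convolution. The butterfly coefficients have modulus 1. The Fourier coefficients of $H$, divided by the normalizing factor $n'$, have modulus at most 1. □

For two validation sets with overlap $t=|V\cap V'|$, put

$$\rho=\frac{t-m^2/N}{m(1-q)}=\alpha-\beta,\qquad\text{where }\alpha=\frac tm,\quad\beta=\frac{m-t}{N-m}.$$

Consider an urn of $m$ bits of which $t$ are ones, and an urn of $N-m$ bits of which $m-t$ are ones. Draw $\xi_1,\xi_2,\dots$ from the first and, independently, $\eta_1,\eta_2,\dots$ from the second, without replacement. Define

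$$\delta_i=\xi_i-\eta_i,\qquad\theta_j(t)=\mathbb E[\delta_1\cdots\delta_j]\quad(1\le j\le m).$$

In particular, $\theta_1(t)=\rho$.

**Lemma 2.** *For every score, there are numbers $\sigma_1^2,\dots,\sigma_m^2\ge0$ with sum $\sigma^2$ such that the following holds. If the joint distribution of $(V,V')$ is invariant under permutations of the rows, then*

$$\operatorname{Cov}(g(V),g(V'))=\sum_{j=1}^m\sigma_j^2\,\mathbb E\theta_j(t).$$

*Proof.* We use the standard decomposition of the Johnson scheme [18, 19]. The functions on $m$-sets form an orthogonal sum $E_0\oplus\dots\oplus E_m$, where $E_0$ consists of the constants. The operator that averages a function over all sets having overlap $t$ with $V$ acts on each $E_j$ as a scalar. Moreover, $E_j$ contains $\prod_{i=1}^j(x_{2i-1}-x_{2i})$, where $x$ is the indicator vector of $V$.

Apply the operator to this function, and evaluate at a set that contains $1,3,\dots,2j-1$ and excludes $2,4,\dots,2j$. This shows that the scalar is $\theta_j(t)$. Let $\sigma_j^2$ be the mean square of the component of $g$ in $E_j$. Given $t$, the pair $(V,V')$ is uniform among pairs with that overlap, and the formula follows. □

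The next bound holds for all $j$ at once, which is why we need no assumptions on the score.

**Lemma 3.** *For $2\le j\le m$,*

$$|\theta_j(t)|\le3\rho^2+\frac{3t}{m^2}+\frac{12}N.$$

*Proof.* Put

$$d=\frac{\alpha(1-\alpha)}{m-1}+\frac{\beta(1-\beta)}{N-m-1}\le\frac t{m^2}+\frac{m-t}{(N-m)^2}\le\frac t{m^2}+\frac2N.$$

The covariance formula for two draws without replacement gives $\theta_2(t)=\rho^2-d$. Let $\alpha_k,\beta_k$ be the fractions of ones left after $k$ draws from each urn. Then $\rho_k=\alpha_k-\beta_k$ is a martingale, and for $k\le m/2$,

$$\mathbb E\rho_k^2=\rho^2+\frac{\alpha(1-\alpha)}{m-1}\frac k{m-k}+\frac{\beta(1-\beta)}{N-m-1}\frac k{N-m-k}\le\rho^2+d.\tag{2}$$

**(a)** Suppose $j\le m/2+2$, and let $k=j-2$. Let $\psi$ be the conditional mean of $\delta_{k+1}\delta_{k+2}$ given the first $k$ pairs of draws. The formula for $\theta_2$, applied to the remaining urns, gives $\psi\le\rho_k^2$, so $|\psi|\le2\rho_k^2-\psi$. By exchangeability, $\mathbb E\psi=\rho^2-d$. Since $|\delta_i|\le1$, Equation (2) yields

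$$|\theta_j(t)|\le\mathbb E|\psi|\le\rho^2+3d.$$

**(b)** Suppose $j>m/2+2$, and let $k=\lfloor m/2\rfloor$, so that $k\ge2$. Then $|\theta_j(t)|$ is at most the probability that $\delta_1,\dots,\delta_{k+1}$ are all nonzero. Given the first $i$ pairs, $\delta_{i+1}$ is nonzero with probability

$$\alpha_i(1-\beta_i)+\beta_i(1-\alpha_i)\le\frac{1+\rho_i^2}2.$$

This is at most $3/4$ when $\rho_i^2\le1/2$. By Doob's inequality and (2), the probability that $\rho_i^2>1/2$ for some $i\le k$ is at most $2(\rho^2+d)$. Furthermore,

$$\Pr(\delta_1\delta_2\ne0)\le\mathbb E[(\xi_1+\eta_1)(\xi_2+\eta_2)]\le(\alpha+\beta)^2\le2q+\rho^2,$$

where the last inequality follows from $\alpha+\beta=2q+(1-2q)\rho$ and convexity. Since $m(3/4)^{k-1}\le(2k+1)(3/4)^{k-1}\le4$, we obtain

$$|\theta_j(t)|\le2(\rho^2+d)+(2q+\rho^2)(3/4)^{k-1}\le3\rho^2+2d+\frac8N.$$

In both cases, the bound on $d$ completes the proof. □

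## 4 | Monte Carlo Cross-Validation

Algorithm 1 builds each validation set from whole buckets and part of one more bucket, so its size is exactly $m$. Bucket indices are taken modulo $L$.

---

**Algorithm 1** Fast Monte Carlo Cross-Validation

**Input:** $\mathbf X,\mathbf Y,m,B$, and a bucket size $b$ with $L=\lfloor N/b\rfloor\ge\max(B,2)$

1. Shuffle the rows uniformly, and cut the first $Lb$ into $L$ buckets of size $b$.
2. Write $m=\ell b+m_0$ with $0\le m_0<b$.
3. For each bucket $u$, compute its summary $G_u$ and the summary $G'_u$ of its first $m_0$ rows.
4. Let $\tau_0,\dots,\tau_{L-1}$ be a uniformly random arrangement of $\ell$ entries $b$, one entry $m_0$, and zeros. Let $u_0$ be the position of the entry $m_0$.
5. For $0\le r<B$, let $V_r$ contain the first $\tau_{u+r}$ rows of each bucket $u$.
6. Use Lemma 1 to compute all $Z_{V_r}=\sum_u\mathbb 1[\tau_{u+r}=b]\,G_u+G'_{u_0-r}$.

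---

The sets in line 5 need not be listed.

### 4.1 | Correctness

**Proposition 1.** *Each $V_r$ in Algorithm 1 is a uniformly random $m$-set, and for every score,*

$$\operatorname{Var}\Big(\frac1B\sum_rg(V_r)\Big)\le\Big(\frac1B+\frac{69}L\Big)\sigma^2.$$

*Proof.* Each $V_r$ has $\sum_u\tau_u=m$ rows. The shuffle makes the joint distribution invariant under row permutations, so each $V_r$ is uniform and Lemma 2 applies.

Fix $r\ne r'$ and put $e=r'-r$. At most one entry of $\tau$ lies strictly between $0$ and $b$. The overlap is therefore $t=\sum_ut_u$, where

$$t_u=\min(\tau_u,\tau_{u+e})=\tau_u\tau_{u+e}/b,\qquad\text{so}\qquad\mathbb Et=\frac{m^2-\sum_u\tau_u^2}{b(L-1)}.$$

We have $0\le\sum_u\tau_u^2\le bm$ and $b(L-1)\le N<b(L+1)$. Hence,

$$\frac{m^2}N-\frac m{L-1}\le\mathbb Et\le\frac{m^2}N\cdot\frac{L+1}{L-1}\le\frac{m^2}N+\frac m{L-1}.$$

It follows that $\mathbb Et/m^2\le3/N$ and $|\mathbb E\rho|\le4/L$.

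The entries of a uniformly permuted vector are negatively associated: increasing functions of disjoint sets of entries have nonpositive covariance [20]. Each $t_u$ is increasing and shares an entry with at most three terms, itself included. Also, $\mathbb Et_u^2\le\mathbb E[\tau_u\tau_{u+e}]\le(m/L)^2$. Thus, $\operatorname{Var}t\le3m^2/L$ and $\operatorname{Var}\rho\le12/L$. Since $|\rho|\le1$, we get $\mathbb E\rho^2\le16/L$.

Lemma 3 now gives $\mathbb E\theta_j(t)\le48/L+21/N\le69/L$ for $j\ge2$, while $\mathbb E\theta_1(t)\le4/L$. By Lemma 2, the covariance between the two scores is at most $69\sigma^2/L$. □

### 4.2 | Computational Complexity

**Proposition 2.** *For any $B\ge1$ and $s\ge2$, a program with $s$ registers delivers $B$ uniformly distributed splits in $O(N+B\log N+BN/s)$ steps, such that the average of every score has variance at most $(1+\varepsilon)\sigma^2/B$.*

*Proof.* By Lemma 1, Algorithm 1 uses $O(N+L\log L)$ steps and $O(L)$ registers. Put $s'=\min(s,N)$ and $B_0=\min(B,\lfloor c\varepsilon s'\rfloor)$ for a small absolute constant $c>0$. If $B_0=0$, then $s'=O(1)$, and computing independent splits directly meets the bound.

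Otherwise, let $L_0=\lceil69B_0/\varepsilon\rceil$ and $b=\lfloor N/L_0\rfloor$. For small enough $c$, we have $L_0\le N$ and $L_0\le L<2L_0$, and $s$ registers suffice. Run Algorithm 1 independently on $\lceil B/B_0\rceil=O(1+B/s')$ batches of at most $B_0$ splits. Each batch takes $O(N+B_0\log N)$ steps, which gives the stated total. By Proposition 1, the sum of the scores in a batch of size $B'$ has variance at most $(1+\varepsilon)B'\sigma^2$. These variances add over batches. □

The shuffles and the transforms of the patterns take $O(1)$ scalar operations per step on average and $O(N)$ words of storage, so they do not affect the bounds.

## 5 | Repeated $P$-Fold Cross-Validation

Let $N=Pm$ with $P\ge2$. A partitioning $\mathcal P=(V_1,\dots,V_P)$ into equal folds gives the estimate $f(\mathcal P)=\frac1P\sum_pg(V_p)$. We write $\operatorname{Var}f$ for its variance under a uniform partitioning. The benchmark for $R$ repetitions is $\operatorname{Var}f/R$. This can be far below $\sigma^2/(RP)$, so Proposition 2 does not suffice.

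If $P$ does not divide $N$, the results apply to the scheme obtained by adding fewer than $P$ null rows with summary zero. Prescribed unequal fold sizes are covered in Section 6.

---

**Algorithm 2** Fast Repeated $P$-Fold Cross-Validation

**Input:** $\mathbf X,\mathbf Y,P,R$, and an integer $U$ with $R\le U\le m$

1. Choose sizes $b_0,\dots,b_{U-1}\in\{\lfloor m/U\rfloor,\lceil m/U\rceil\}$ with sum $m$.
2. Shuffle the rows uniformly, and cut them into buckets $(u,c)$ of size $b_u$, for $0\le u<U$ and $0\le c<P$. Compute their summaries $G_{u,c}$.
3. Draw $h(0),\dots,h(2U-2)$ independently and uniformly modulo $P$.
4. For $0\le r<R$ and $0\le p<P$, let fold $V_{r,p}$ of $\mathcal P_r$ consist of the buckets $(u,c)$ with $c+p\equiv h(u+r)\pmod P$.
5. Use Lemma 1 to compute all $Z_{V_{r,p}}=\sum_{u,c}\mathbb 1[c+p\equiv h(u+r)]\,G_{u,c}$.

---

### 5.1 | Correctness

**Proposition 3.** *Each $\mathcal P_r$ in Algorithm 2 is a uniformly random partitioning into equal folds, and for every score,*

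$$\operatorname{Var}\Big(\frac1R\sum_rf(\mathcal P_r)\Big)\le\Big(\frac1R+\frac{36}U\Big)\operatorname{Var}f.$$

*Proof.* For each $u$, the $P$ folds receive one bucket each. They therefore partition the rows into sets of size $m$, and the shuffle gives uniformity. By Lemma 2,

$$\operatorname{Var}f=\frac1P\sum_j\sigma_j^2\big(1+(P-1)\theta_j(0)\big).$$

The urn definition shows that $\theta_j(0)$ has sign $(-1)^j$ and modulus at most $(P-1)^{-j}$. The term $j=1$ vanishes. If $P\ge3$, every other factor in parentheses is at least $3/4$.

If $P=2$, taking complements acts on $E_j$ as $\theta_j(0)=(-1)^j$. Replacing $g(V)$ by $(g(V)+g(T))/2$ then removes the odd components without changing $f$. In either case, we may assume

$$\sum_{j\ge2}\sigma_j^2\le\frac{4P}3\operatorname{Var}f.\tag{3}$$

Fix $r>r'$ and folds $p,p'$. Their overlap is

$$t=\sum_ub_u\,\mathbb 1[h(u+r)-h(u+r')\equiv p-p'].$$

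As $u$ increases, each difference involves a variable $h(u+r)$ that has not appeared before. The differences are therefore independent and uniform. Hence, $\mathbb Et=m/P=m^2/N$, so $\mathbb E\theta_1(t)=0$, and

$$\mathbb E\rho^2=\frac{\sum_ub_u^2}{m^2(P-1)}\le\frac2{U(P-1)}\le\frac4{UP}.$$

For $j\ge2$, Lemma 3 gives $\mathbb E\theta_j(t)\le12/(UP)+15/N\le27/(UP)$. Apply Lemma 2, average over $p,p'$, and use (3). This gives $\operatorname{Cov}(f(\mathcal P_r),f(\mathcal P_{r'}))\le36\operatorname{Var}f/U$. □

### 5.2 | Computational Complexity

**Proposition 4.** *Let $B=RP$ and $s\ge2$. A program with $s$ registers delivers all folds of $R$ uniformly distributed partitionings in $O(N+B\log N+BN/s)$ steps, with variance at most $(1+\varepsilon)\operatorname{Var}f/R$ for every score. The implied constant does not depend on $P$.*

*Proof.* Algorithm 2 uses $O(N+UP\log(UP))$ steps and $O(UP)$ registers. Proceed as in Proposition 2, with batches of at most $R_0=\min(R,\lfloor c\varepsilon s'/P\rfloor)$ repetitions and $U=\lceil36R_0/\varepsilon\rceil$. There are $O(1+RP/s')$ batches of $O(N+R_0P\log N)$ steps each. If $R_0=0$, then $s'=O(P)$, and $R$ independent runs of the method of [1] take $O(RN)=O(BN/s')$ steps. □

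## 6 | The Bootstrap and General Resampling

We now allow arbitrary functions of an entire resample, such as the number of components selected by a complete run of cross-validation.

**Definition 4.** A *scheme with $J$ labels* draws counts $(n_1,\dots,n_J)$ with sum $N$ from a given distribution and then labels the rows uniformly at random subject to these counts. A *statistic* is any real function $f$ of the labeling. A resample is delivered by computing, for each label, the summary of the rows with that label.

Labels may be folds, pairs of outer and inner folds, or bootstrap multiplicities. Since the counts may change between resamples, Algorithm 3 slides a pattern of geometrically shrinking classes and packs these classes into the labels.

---

**Algorithm 3** Fast General Resampling

**Input:** $\mathbf X,\mathbf Y$, a scheme with $J$ labels, $B$, and $L\ge\max(B,2J,4)$

1. Set $Q_1=L$. While $Q_k\ge2J$, set $\ell_k=\lfloor Q_k/(2J)\rfloor$ and $Q_{k+1}=Q_k-\ell_k$. At the first index $I$ with $Q_I<2J$, set $\ell_I=Q_I$.
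2. Draw $h:\mathbb Z_L\to\{1,\dots,I\}$ uniformly, subject to taking each value $k$ exactly $\ell_k$ times.
3. Put each row $n$ in an independent uniform bucket $v_n\in\mathbb Z_L$, and compute the bucket summaries.
4. In resample $r$, for $0\le r<B$, row $n$ has *class* $h(v_n+r)$. Compute all class summaries by $I$ applications of Lemma 1.
5. For each $r$, using fresh randomness:
   - Draw the counts. Label $j$ starts with $n_j$ vacancies.
   - For $k=1,\dots,I-1$, give all of class $k$ to the first label with the most vacancies. Stop if it does not fit.
   - Assign the remaining rows uniformly to the vacancies, adding their summaries one at a time.

---

Since $\ell_k\ge Q_k/(4J)$, there are $I=O(J\log L)$ classes.

### 6.1 | Correctness

**Proposition 5.** *Each resample in Algorithm 3 has exactly the distribution of the scheme. The average of any statistic $f$ has variance at most $(1/B+O(I^2/L))\operatorname{Var}f$.*

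*Proof.* For fixed $h$ and $r$, the classes of the rows are independent, with probabilities $p_k=\ell_k/L$. Line 5 treats the rows symmetrically and meets the counts exactly. The labeling is therefore uniform given the counts.

Let $F$ be the conditional mean of $f-\mathbb Ef$ given the vector of classes. This function depends on neither $h$ nor $r$, and $\mathbb EF^2\le\operatorname{Var}f$. Choose a basis $\phi_0=1,\phi_1,\dots,\phi_{I-1}$ that is orthonormal under $p$, and expand $F$ in the product basis. For a nonempty set $S$ of rows, let $F_S$ collect the coefficients whose nonconstant factors lie exactly in $S$.

Fix $r\ne r'$, put $e=r'-r$, and define the matrix

$$A_{ab}=\frac1L\sum_u\phi_a(h(u))\,\phi_b(h(u+e)),\qquad1\le a,b<I.$$

Given $h$, the rows are independent, and line 5 uses separate randomness for the two resamples. The covariance of their statistics is thus

$$\sum_{S\ne\emptyset}\mathbb E\langle F_S,A^{\otimes|S|}F_S\rangle.$$

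Sampling without replacement gives $\mathbb EA=-\mathrm{Id}/(L-1)$, so the terms with $|S|=1$ are nonpositive. By Cauchy–Schwarz, the operator norm of $A$ is at most 1. The remaining terms therefore sum to at most $\mathbb E\|A\|_{\mathrm F}^2\operatorname{Var}f$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

Since $\sum_{a\ge0}\phi_a(k)\phi_a(k')=\mathbb 1[k=k']/p_k$,

$$1+\|A\|_{\mathrm F}^2=\sum_{u,u'}\frac{\mathbb 1[h(u)=h(u'),\ h(u+e)=h(u'+e)]}{\ell_{h(u)}\,\ell_{h(u+e)}}.$$

At most $3L$ terms have $u'\in\{u,u+e,u-e\}$, and each has mean at most $I^2/(L(L-1))$. Each of the at most $L(L-1)$ other terms involves four distinct positions and has mean at most

$$\sum_{k,k'}\frac{\ell_k\ell_{k'}}{L(L-1)(L-2)(L-3)}.$$

Consequently,

$$\mathbb E\|A\|_{\mathrm F}^2\le\frac{3I^2}{L-1}+\frac{L^2}{(L-2)(L-3)}-1=O(I^2/L).\qquad\square$$

### 6.2 | Computational Complexity

**Proposition 6.** *For any scheme with $J$ labels, $B$ correctly distributed resamples can be delivered in $O(N+BJ^3\log^4(2BJ))$ expected steps, with variance at most $(1+\varepsilon)\operatorname{Var}f/B$ for every statistic. For the bootstrap and $B\le N$, $O(N+B\log^7N)$ expected steps suffice.*

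*Proof.* Lines 1–4 take $O(N+IL\log L)$ steps. Fix a resample, and let $\nu_k$ be the number of rows in classes $k,\dots,I$. If class $k<I$ is reached, then $\nu_k$ vacancies remain, so the class fits whenever its size is at most $\nu_k/J$.

Given $\nu_k$, that size is binomial with success probability $\ell_k/Q_k\le1/(2J)$. By the Chernoff bound, it exceeds $\nu_k/J$ with probability at most $\exp(-\nu_k/(6J))$. The expected number of rows handled one at a time is therefore at most

$$\mathbb E\nu_I+\sum_{k<I}\mathbb E\big[\nu_k\exp(-\nu_k/(6J))\big]\le\frac{2JN}L+3JI.$$

Take $L=\lceil CBJ^2\log^2(2BJ)\rceil$, with $C$ large enough in terms of $\varepsilon$. Proposition 5 gives the variance bound, and adding the costs gives the time bound.

For the bootstrap, label each row by its multiplicity. Some multiplicity is at least $J$ with probability at most $N/J!$, which is at most $1/N$ for a suitable $J=O(\log N)$. If the drawn counts include such a multiplicity, assign all rows of that resample one at a time. This adds $O(1)$ expected steps per resample and leaves the proof of Proposition 5 unchanged. Finally, two rounds of suffix sums weight the label summaries by their multiplicities. □

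Here, drawing the counts and listing the leftover rows can be done in $O(N)$ additional scalar operations per resample. This work does not touch the data and carries no factor $K(K+M)$.

## 7 | Lower Bounds

We return to the splits of Definition 1. A competing program may choose any number of splits, with any joint distribution, and may weight them.

**Definition 5.** Suppose a random program delivers splits $V_i$ and assigns them data-independent weights $a_i\ge0$ with sum 1. It is *$B$-accurate* if, for every score,

$$\mathbb E\Big(\sum_ia_ig(V_i)-\mu\Big)^2\le\frac{\sigma^2}B.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors with sum zero. For a split with indicator vector $\mathbf 1_V$, define the unit vector $u_V$, and for a program, define the matrix $\Gamma$, by

$$u_V=\frac{\Pi\mathbf 1_V}{\sqrt{Nq(1-q)}},\qquad\Gamma=\sum_ia_iu_{V_i}u_{V_i}^{\mathbf T}.$$

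The matrix $\Gamma$ is positive semidefinite with trace 1. Accuracy forces this trace to be spread over many directions.

**Lemma 4.** *If a program is $B$-accurate and $1\le B\le N$, then $\|\Gamma\|_{\mathrm F}^2\le4/B$ with probability at least $1/2$.*

*Proof.* For $y\in\mathbb R^N$, take the score $g(V)=(u_V^{\mathbf T}y)^2$. Up to a constant factor, this is the squared difference between the validation and training means of $y$. By symmetry, its mean is $y^{\mathbf T}\Gamma_0y$, where $\Gamma_0=\Pi/(N-1)$.

Average the inequality in Definition 5 over a standard normal $y$. For a symmetric matrix $\Delta$ with trace zero, $\mathbb E(y^{\mathbf T}\Delta y)^2=2\|\Delta\|_{\mathrm F}^2$. Hence,

$$\mathbb E\|\Gamma-\Gamma_0\|_{\mathrm F}^2\le\frac1B\,\mathbb E\|u_Vu_V^{\mathbf T}-\Gamma_0\|_{\mathrm F}^2\le\frac1B.$$

Now use Markov's inequality, the identity $\|\Gamma\|_{\mathrm F}^2=\|\Gamma-\Gamma_0\|_{\mathrm F}^2+1/(N-1)$, and $1/(N-1)\le2/B$. □

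**Proposition 7.** *Fix $q_0>0$, and let $q_0\le q\le1/2$ and $1\le B\le N$. With probability at least $1/2$, a $B$-accurate program with $s$ registers takes*

$$\Omega\!\left(N+B\log N+\frac{BN}s\right)$$

*steps. The implied constant depends only on $q_0$.*

*Proof.* We may assume that $N$ is large. Fix an outcome with $\|\Gamma\|_{\mathrm F}^2\le4/B$, and let $\Lambda$ be its number of steps. Identify each register with its vector of coefficients in $\mathbb C^N$.

**(a) The term $N$.** A delivered summary involves at least $m$ rows, and a step reads at most two. Thus, $\Lambda\ge m/2$.

**(b) The term $BN/s$.** Cut the program into $z$ segments of $\lfloor m/4\rfloor$ steps, the last possibly shorter. Write $\Gamma=\Gamma_1+\dots+\Gamma_z$ according to the segment in which each split is first delivered.

Segment $j$ reads at most $m/2$ rows. Set the coordinates of these rows to zero in the all-ones vector and in the $s$ register vectors at the start of the segment. Let $Q$ be the orthogonal projection onto the span of the resulting vectors. Its rank is at most $s+1$.

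For a split $V$ delivered in this segment, the part of $u_V$ on the unread rows lies in that span, and the rest is orthogonal to it. Every squared entry of $u_V$ is at most $1/m$, so $\|Qu_V\|^2\ge1/2$. Therefore,

$$\tfrac12\operatorname{tr}\Gamma_j\le\operatorname{tr}(Q\Gamma_j)\le\sqrt{s+1}\,\|\Gamma_j\|_{\mathrm F}.$$

The $\Gamma_j$ are positive semidefinite, and their traces sum to 1. It follows that

$$\frac4B\ge\|\Gamma\|_{\mathrm F}^2\ge\sum_j\|\Gamma_j\|_{\mathrm F}^2\ge\frac1{4(s+1)z}.$$

Thus, $z\ge B/(16(s+1))$. Combining $\Lambda\ge(z-1)\lfloor m/4\rfloor$ with (a) gives $\Lambda=\Omega(Bm/s)$.

**(c) The term $B\log N$.** If $B<\sqrt N$, this follows from (a), so assume $B\ge\sqrt N$. Let $W$ be the 0/1 matrix whose rows are the delivered coefficient vectors.

Every minor of $W$ has modulus at most $2^\Lambda$, by the argument of [16]. Indeed, start from the identity matrix and append the result of each step as a new row. By multilinearity, the largest modulus of a minor at most doubles each time.

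Let $e_k$ denote the $k$th elementary symmetric function of the eigenvalues of a matrix, and put

$$\Gamma'=\frac{W^{\mathbf T}\operatorname{diag}(a)\,W}{Nq(1-q)}.$$

Since $\Pi\mathbf 1_T=-\Pi\mathbf 1_V$, we have $\Gamma=\Pi\Gamma'\Pi$, so interlacing gives $e_k(\Gamma)\le e_k(\Gamma')$. The products of $k$ weights with distinct indices sum to at most $1/k!$. The Cauchy–Binet formula therefore yields

$$k!\,e_k(\Gamma)\le\binom Nk\frac{4^\Lambda}{(Nq(1-q))^k}.\tag{4}$$

The eigenvalues of $\Gamma$ form a probability distribution on their indices, and $k!\,e_k(\Gamma)$ is the probability that $k$ independent draws from it are distinct. Eigenvalues above $8/B$ have total mass at most $1/2$, because the sum of squares is at most $4/B$. For $k=\lfloor B/32\rfloor$, drawing only among the other indices shows that

$$k!\,e_k(\Gamma)\ge\left(\frac12-\frac{8k}B\right)^k\ge4^{-k}.$$

Together with (4) and $\binom Nk\le(3N/k)^k$, this gives $4^\Lambda\ge(qk/24)^k$. Hence, $\Lambda=\Omega(B\log N)$. □

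The proof of Proposition 3 shows that $\operatorname{Var}f\le2\sigma^2/P$. Matching $R$ independent repetitions up to a constant factor thus implies $\Omega(RP)$-accuracy. Proposition 4 is therefore also optimal for fixed $P$ and $RP\le N$.

**Proposition 8.** *Let $q_0\le q\le1/2$, $1\le B\le N$, and $s\ge2$. The least expected number of steps of a $B$-accurate program with $s$ registers is $\Theta(N+B\log N+BN/s)$. The largest $B$ attainable in $O(N)$ steps is $\Theta(N/\log N)$. With $O(1+N/K)$ registers, it is $\Theta(1+N/(K+\log N))$.*

*Proof.* For the upper bound, apply Proposition 2 with $\varepsilon=1$ and $\lceil2B\rceil$ splits. The lower bound is Proposition 7. The expression is $O(N)$ exactly when $B=O(N/\log N)$ and $B=O(s)$. Values $B>N$ are excluded as well, since they imply $N$-accuracy. □

## 8 | Conclusion

The leading cost of forming centered and scaled training products can be made independent of the number of repetitions, as well as the number of folds, up to the limit in Proposition 8. Further splits also remain inexpensive. For $\log N\le K\le N$, the bound (1) gives all $B$ pairs of products in

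$$O\big(NK(K+M)+BK^2(K+M)\big)$$

operations within the space bound of [1]. The second term is the usual cost of solving $B$ systems of normal equations. Each product is exactly that of its training set, so preprocessing introduces no leakage.

Our guarantees concern the mean and variance of the estimate, and the models must still be fitted for every split. The lower bound applies to the programs of Definition 3, so it does not cover methods that work inside the summaries, such as fast matrix multiplication. We do not claim optimality for $B>N$, for vanishing validation fractions, or for the overhead in Section 6. The constants have not been optimized, and we have not studied rounding errors or run benchmarks.

## References

1. O.-C. G. Engstrøm and M. H. Jensen, "Fast Partition-Based Cross-Validation With Centering and Scaling for $\mathbf X^{\mathbf T}\mathbf X$ and $\mathbf X^{\mathbf T}\mathbf Y$," *Journal of Chemometrics* 39 (2025): e70008; arXiv:2401.13185.
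2. J. Shao, "Linear Model Selection by Cross-Validation," *Journal of the American Statistical Association* 88 (1993).
3. Q.-S. Xu and Y.-Z. Liang, "Monte Carlo Cross Validation," *Chemometrics and Intelligent Laboratory Systems* 56 (2001).
4. P. Filzmoser, B. Liebmann, and K. Varmuza, "Repeated Double Cross Validation," *Journal of Chemometrics* 23 (2009).
5. B. Efron, "Bootstrap Methods: Another Look at the Jackknife," *Annals of Statistics* 7 (1979).
6. F. Lindgren, P. Geladi, and S. Wold, "Kernel-Based PLS Regression; Cross-Validation and Applications to Spectral Data," *Journal of Chemometrics* 8 (1994).
7. S. Jukna and I. Sergeev, "Complexity of Linear Boolean Operators," *Foundations and Trends in Theoretical Computer Science* 9 (2013).
8. J.-M. Droz, "Fast Computation of p-Values for the Permutation Test Based on Pearson's Correlation Coefficient and Other Statistical Tests," arXiv:1807.10046 (2018).
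9. P. J. McCarthy, "Pseudo-Replication: Half Samples," *Review of the International Statistical Institute* 37 (1969).
10. G. Blom, "Some Properties of Incomplete U-Statistics," *Biometrika* 63 (1976).
11. X. Kong and W. Zheng, "Design Based Incomplete U-Statistics," arXiv:2008.04348 (2020).
12. M. Fuchs and N. Krautenbacher, "A Variance Decomposition and a Central Limit Theorem for Empirical Losses Associated With Resampling Designs," Technical Report 173, Department of Statistics, University of Munich (2014).
13. N. S. O'Connell and J. L. Speiser, "A Theory of Cross-Validation Variance," arXiv:2611.14463 (2026).
14. Y. Mansour, N. Nisan, and P. Tiwari, "The Computational Complexity of Universal Hashing," *Theoretical Computer Science* 107 (1993).
15. H. S. Witsenhausen, "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics* 28 (1975).
16. J. Morgenstern, "Note on a Lower Bound of the Linear Complexity of the Fast Fourier Transform," *Journal of the ACM* 20 (1973).
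17. M. Tompa, "Time-Space Tradeoffs for Computing Functions, Using Connectivity Properties of Their Circuits," *Journal of Computer and System Sciences* 20 (1980).
18. P. Delsarte, "An Algebraic Approach to the Association Schemes of Coding Theory," *Philips Research Reports Supplements* 10 (1973).
19. Y. Filmus, "An Orthogonal Basis for Functions Over a Slice of the Boolean Hypercube," *Electronic Journal of Combinatorics* 23 (2016).
20. K. Joag-Dev and F. Proschan, "Negative Association of Random Variables With Applications," *Annals of Statistics* 11 (1983).
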